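# Limits of Conditional Noise-Contrastive Estimation with Fixed Noise in High-Dimensional Laplace ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional noise-contrastive estimation (CNCE) fits an unnormalised model by comparing each data point with $\kappa$ perturbed copies of it. Low-dimensional simulations on independent component analysis (ICA) with Laplace sources suggested that its error approaches that of maximum likelihood as $\kappa$ grows. We show that this fails in high dimension $D$ for every conditional noise density that is fixed before seeing the data. For some orthogonal demixing matrix and some direction in parameter space, the asymptotic variance is at least of order $D^{1/3}$ times that of maximum likelihood, even if $\kappa=\infty$. For isotropic noise, the same factor is lost in asymptotic mean squared error. We also determine the order of the best worst-case loss outside the window $\sqrt D<\kappa<D$. It is $D/\kappa$ for $\kappa\le\sqrt D$, and the larger of $\sqrt{D/\log\kappa}$ and $D^{1/3}$ for $\kappa\ge D$. Additive Gaussian noise attains these orders.

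## 1. Introduction

We ask how accurately an unnormalised model $\phi(u;B)$ can be estimated by comparing observations with perturbations of themselves. Ceylan & Gutmann (2018) introduced CNCE for this purpose. The user supplies a conditional noise density $p_c(v|u)$ and a number $\kappa$ of noise samples per observation. They proved that the population loss identifies the data distribution and that small noise leads to score matching. One of their benchmarks was ICA with four Laplace sources, where the error seemed to tend to that of maximum likelihood estimation (MLE) as $\kappa$ increased.

This behaviour would be natural. Under regularity conditions, ordinary noise-contrastive estimation (NCE) and its ranking variant become efficient as the amount of noise grows (Gutmann & Hyvärinen, 2012; Ma & Collins, 2018). For a finite amount, the choice of noise matters (Chehab et al., 2022). Gaussian noise can make NCE exponentially inefficient in the dimension (Lee et al., 2023), and score matching can be inefficient in the presence of sparse cuts (Koehler et al., 2023).

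Less is known for CNCE. Yair & Michaeli (2021) and Olmin et al. (2024) related it to contrastive divergence. The closest work is by Ryu et al. (2025), who gave asymptotic and finite-sample guarantees for exponential families. They showed that the variance diverges when the noise level vanishes at fixed $\kappa$, and left open the roles of the noise level and of $\kappa$ in high dimension.

We study this question for the Laplace ICA benchmark. The negative results above concern a particular noise or a particular limit. Our lower bound covers all fixed conditional densities, including asymmetric and anisotropic ones, and all $\kappa\le\infty$. It holds although the data are white and log-concave and the Fisher information has condition number three.

Section 2 states the lower bound and an upper bound for Gaussian noise. Section 3 explains the exponent $1/3$, and Section 4 concludes. The proofs are in the Supplementary Material.

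## 2. The best fixed conditional noise

Up to a rescaling of the data, the ICA model of Ceylan & Gutmann (2018) is

$$\log\phi(u;B)=-\|Bu\|_1,\qquad u\in\mathbb R^D,$$

with all $D^2$ entries of $B$ free. We take the true $B$ to be orthogonal, so that the data have covariance $2I$. The sources $x=Bu$ have density $p(x)=2^{-D}e^{-\|x\|_1}$.

For each of $N$ observations $u$, CNCE draws $\kappa$ independent samples $v\sim p_c(\cdot|u)$ and minimises the average of

$$\log(1+e^{-G}),\qquad G=\log\frac{\phi(u;B)\,p_c(v|u)}{\phi(v;B)\,p_c(u|v)}.$$

For $\kappa=\infty$, the average over the noise is an exact expectation. Throughout, the noise density is *fixed*: it may depend on $D$, $\kappa$ and $p$, but it does not depend on the true $B$ and is not fitted to the sample. It is *isotropic* if $p_c(Qv|Qu)=p_c(v|u)$ for all orthogonal $Q$.

Write the estimate as $(I+\hat E)B$, so that its Frobenius error is that of $\hat E$. At the true parameter, put

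$$y=Bv,\qquad w=\frac1{1+e^{G}},\qquad S(x)=\operatorname{sign}(x)\,x^T,\qquad \Delta S=S(x)-S(y).$$

The gradient of the loss of one pair is $w\Delta S$. Let $\psi(x)=\mathbb E[w\Delta S\mid x]$, and define the following operators on $D\times D$ matrices:

$$H=\tfrac12\mathbb E[w\,\Delta S\otimes\Delta S],\qquad A=\mathbb E[\psi\otimes\psi],$$

$$V(B)=H^{-1}\Big(A+\frac{H-A}{\kappa}\Big)H^{-1}.\tag{1}$$

If the noise has finite second moments and $H$ is invertible, then $\sqrt N\hat E\to\mathcal N(0,V)$ for any consistent minimiser (Supplementary Material A). If $H$ is singular, we regard $V$ as infinite.

The Fisher information is the covariance of $S(x)$, whose eigenvalues are $1$ and $3$. Hence $\|V\|_{\rm op}$ is, within a factor of three, the largest ratio between the asymptotic variances of CNCE and MLE. Likewise, $\operatorname{tr}V/D^2$ measures the ratio of their asymptotic mean squared errors.

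**Theorem (Lower bound for all noise).** *There are absolute constants $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, $\kappa\in\{1,2,\dots,\infty\}$ and*

$$r(D,\kappa)=\sqrt{\frac{D}{\log(\kappa D)}}+D^{1/3}.$$

*Every fixed conditional noise density satisfies*

$$\sup_{B\in O(D)}\|V(B)\|_{\rm op}\ \ge\ c\Big(\frac D\kappa+r(D,\kappa)\Big).\tag{2}$$

*If the noise is isotropic, then also $\operatorname{tr}V(B)\ge c\,r(D,\kappa)D^2$ for every orthogonal $B$.*

The proof is in Supplementary Material B. The next theorem, proved in Supplementary Material C, concerns the additive noise proposed with CNCE.

**Theorem (Gaussian noise).** *Let $p_c(v|u)=\mathcal N(v;u,\varepsilon^2I)$ with $D^{-1/2}\le\varepsilon\le D^{-1/3}$. There is an absolute constant $C$ such that, for all sufficiently large $D$, all $\kappa$ and all orthogonal $B$,*

$$\|V(B)\|_{\rm op}\le\frac C\varepsilon+\frac{CD}{\kappa}\,e^{CD\varepsilon^2}.\tag{3}$$

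With $\varepsilon=D^{-1/2}$, the bound is $O(\sqrt D+D/\kappa)$. For $\kappa\ge D$, we instead take $D\varepsilon^2=\min\{D^{1/3},(\log\kappa)/(3C)\}$, which makes the second term at most $CD^{1/3}$. Comparing with (2) gives the following orders for large $D$.

| Noise samples | $\inf_{p_c}\sup_{B\in O(D)}\Vert V\Vert_{\rm op}$ | Gaussian noise level attaining it |
|---|---|---|
| $1\le\kappa\le\sqrt D$ | $\Theta(D/\kappa)$ | $D^{-1/2}$ |
| $D\le\kappa\le\exp(D^{1/3})$ | $\Theta(\sqrt{D/\log\kappa})$ | $\Theta(\sqrt{(\log\kappa)/D})$ |
| $\exp(D^{1/3})\le\kappa\le\infty$ | $\Theta(D^{1/3})$ | $\Theta(D^{-1/3})$ |

For $\sqrt D<\kappa<D$, the two bounds differ by a factor of at most $O(\sqrt{\log D})$.

## 3. Interpretation of the exponent

This section is an informal guide to the proofs.

The statistic $S$ jumps when a source changes sign, and such sign changes supply most of the information in a pair of nearby points. Noise of size $\varepsilon$ per coordinate changes the sign of a source only if that source is within about $\varepsilon$ of zero. CNCE thus uses a fraction $\varepsilon$ of the source values and loses a factor $1/\varepsilon$.

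Larger noise has a different cost. A source near zero tends to grow in absolute value when perturbed, which lowers the weight $w$ of the whole pair. There are about $D\varepsilon$ such sources, and each changes the logarithm of the mean weight by about $\varepsilon$. Across data points, this logarithm therefore has variance about $D\varepsilon^3$. Once $\varepsilon\gg D^{-1/3}$, a few data points carry nearly all the weight. More noise samples cannot help, because the imbalance comes from the data.

For general noise, we average over $B$ and integrate by parts on the orthogonal group, in the spirit of the van Trees inequality (Gill & Levit, 1995) and of Stein's identity. This shows that the endpoints of informative pairs must have too few sources near zero, however the pairs were generated.

## 4. Conclusions

For high-dimensional Laplace ICA, neither more noise samples nor a better fixed noise density brings CNCE close to MLE in the worst case. Polynomially many noise samples leave a loss of at least order $\sqrt{D/\log D}$. The optimal order $D^{1/3}$ requires $\exp(\Omega(D^{1/3}))$ of them. Outside the window $\sqrt D<\kappa<D$, Gaussian noise is optimal up to a constant factor.

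The results take $N\to\infty$ first and assume large $D$, so they do not conflict with the original four-dimensional simulations. The restriction to fixed noise is essential. If $p_c(\cdot|u)$ is the true data density, then (1) equals $1+1/\kappa$ times the covariance of MLE. Ceylan & Gutmann (2018) suggested adapting the noise during learning, and our bound shows that changing the noise can remove the loss in this model only if it uses such information about $B$. Smooth source densities and the exact order inside the window remain open.

## References

- Ceylan, C. and Gutmann, M. U. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- Chehab, O., Gramfort, A. and Hyvärinen, A. The optimal noise in noise-contrastive learning is not what you think. *UAI*, 2022.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
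- Gutmann, M. U. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- Koehler, F., Heckett, A. and Risteski, A. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- Lee, H., Pabbaraju, C., Sevekari, A. and Risteski, A. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023.
- Ma, Z. and Collins, M. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*, 2018.
- Olmin, A., Lindqvist, J., Svensson, L. and Lindsten, F. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024.
- Ryu, J. J., Shah, A. and Wornell, G. W. A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*, 2025.
- van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.
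- Yair, O. and Michaeli, T. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021.

# Supplementary Material

We write $|\cdot|$ for Euclidean and Frobenius norms, $e_{jk}$ for the matrix units, and $\Delta f=f(x)-f(y)$. The norms $\|\cdot\|_{L^m}$ refer to $x\sim p$. The positive constants $c,C$ are absolute and may change between occurrences. The dimension is large, and all asymptotic notation is uniform in $p_c$ and $\kappa$.

## A. The asymptotic covariance

The density of $(u,v)$, multiplied by $w$, is

$$\left(\frac1{p(x)\,p_c(v|u)}+\frac1{p(y)\,p_c(u|v)}\right)^{-1}.\tag{4}$$

It is symmetric in $u$ and $v$, and exchanging them replaces $w$ by $1-w$. This is detailed balance for Barker's acceptance rule (see Olmin et al., 2024). Under (4), the marginal densities of both $x$ and $y$ are at most $p$, so $H$ is finite. The symmetry gives

$$\mathbb E[w\Delta S]=0,\qquad \mathbb E[w^2\Delta S\otimes\Delta S]=\mathbb E[w(1-w)\Delta S\otimes\Delta S]=H.$$

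Thus $A\preceq H$ by Jensen's inequality, and the gradient for one observation has covariance $A+(H-A)/\kappa$. In particular,

$$A\preceq HVH,\qquad V\succeq H^{-1}/\kappa.\tag{5}$$

Suppose that $\mathbb E|v|^2<\infty$. Replacing $B$ by $(I+E)B$ changes $G$ by $-\langle E,\Delta S\rangle+o(|E|)$ almost surely, and $G$ is Lipschitz in $E$ with constant $\sqrt D(|x|+|y|)$. The excess population loss is the expected Kullback–Leibler divergence between the class probabilities at the two parameters. This divergence is at most one eighth of the squared change in $G$. By dominated convergence, the excess loss is $\frac12\langle E,HE\rangle+o(|E|^2)$.

Theorem 5.23 of van der Vaart (1998) requires almost sure differentiability at the truth, a square-integrable Lipschitz constant and a nonsingular quadratic expansion. It states that consistent minimisers are then asymptotically normal with the sandwich covariance, which here is (1).

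For isotropic noise, the law of $(x,y)$ does not depend on $B$ and is invariant under signed permutations. Sign changes show that $H$ and $A$ couple an off-diagonal entry only to itself and its transpose. Permutations then show that $H$, $A$ and $V$ are scalar on each of four subspaces:

- symmetric matrices with zero diagonal;
- antisymmetric matrices;
- traceless diagonal matrices;
- multiples of $I$.

## B. Proof of the lower bound

We prove both claims together. For the first, put $\lambda=\sup_B\|V(B)\|_{\rm op}$. For the isotropic claim, put $\lambda=\operatorname{tr}V/D^2$. We may assume that $\lambda\le c_1D$ for a small absolute constant $c_1$, since otherwise there is nothing to prove.

### B.1 Averaging and test functions

Let $\mu$ be the law of $(B,u,v)$ when $B$ is Haar distributed on $O(D)$, and put $d\nu=w\,d\mu$. Define

$$h=\int\operatorname{tr}H\,dB=\frac12\int|\Delta S|^2d\nu\in(0,4D^2].$$

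A quantity is *negligible* if it is $O(D^{-m}h)$ for every fixed $m$.

Since $S$ and $p$ are even, we replace $y$ by $-y$ whenever $x\cdot y<0$, keeping $w$ unchanged. All integrands below are invariant under $(x,y)\mapsto(-x,-y)$. We may therefore still use the symmetry $(x,y,w)\mapsto(y,x,1-w)$ of $\nu$.

Write $R=|x|$, $R'=|y|$, $\sigma=\operatorname{sign}(x)$ and $\sigma'=\operatorname{sign}(y)$. Let $\theta\in(0,\pi/2)$ be the angle between $x$ and $y$. Let $J=\{j:\sigma_j\ne\sigma'_j\}$ and $n=|J|$, so that $n\le D-1$. Direct expansion gives

$$|\Delta S|^2=D|x-y|^2+4n\,x\cdot y=D(\Delta R)^2+2\chi RR',\tag{6}$$

where $\chi=D(1-\cos\theta)+2n\cos\theta\le2D$.

A *test function* is a square-integrable matrix-valued function $g$ with $g(Px)=Pg(x)P^T$ for all signed permutations $P$. Put

$$[g]=\|g_{12}\|_{L^2}+\|g_{11}\|_{L^2}+D^{-1/2}\|\operatorname{tr}g\|_{L^2}.$$

**Lemma 1.** *Every test function satisfies*

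$$\Big|\int\langle\Delta S,g(x)\rangle d\nu\Big|=\frac12\Big|\int\langle\Delta S,\Delta g\rangle d\nu\Big|\le C\sqrt\lambda\,h\,[g].$$

*Proof.* The equality follows from symmetry. The first integral is the Haar average of $\mathbb E\langle\psi,g\rangle$, so we fix $B$.

Let $g^\circ$ be the off-diagonal part of $g$. Sign symmetry gives $\mathbb E\langle g^\circ,e\rangle^2\le2\|g_{12}\|_{L^2}^2|e|^2$. For the first definition of $\lambda$, (5) gives $\mathbb E\langle\psi,e\rangle^2\le\lambda|He|^2$. Applying Cauchy–Schwarz in an eigenbasis of $H$ yields

$$|\mathbb E\langle\psi,g^\circ\rangle|\le\sqrt{2\lambda}\,\operatorname{tr}H\,\|g_{12}\|_{L^2}.$$

For the diagonal, $\sum_j(\Delta S_{jj})^2\le|x-y|^2\le|\Delta S|^2/D$. Therefore

$$\sum_j\langle e_{jj},He_{jj}\rangle\le\operatorname{tr}H/D.\tag{7}$$

Since $H^2\preceq(\operatorname{tr}H)H$, we get $\sum_j\mathbb E\psi_{jj}^2\le\lambda(\operatorname{tr}H)^2/D$. The diagonal thus contributes at most $\sqrt\lambda\operatorname{tr}H\,\|g_{11}\|_{L^2}$.

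In the isotropic case, the eigenvalues of $V$ on the four subspaces are at most $4\lambda$, $4\lambda$, $2\lambda D$ and $\lambda D^2$. The off-diagonal argument applies with $4\lambda$. By (5) and (7), the last two components of $\psi$ have second moments at most $4\lambda h^2/D^2$ and $\lambda h^2$. Cauchy–Schwarz finishes the proof. ∎

### B.2 Typical points

Put $\eta=D^{-1/3}$, $\ell=D^{1/100}$ and $R_0=\sqrt{2D}$. Let $\gamma(t)$ be $t/\eta$ clipped to $[-1,1]$, applied coordinatewise to vectors. Define

$$U_{jk}=\big(\gamma'(x_j)-|\gamma(x_j)|\big)x_k^2+\gamma(x_j)x_j\big(|x_k|-1\big),\qquad U=\frac1{D^2\eta}\sum_{j\ne k}U_{jk}.$$

Equivalently,

$$D^2\eta\,U=R^2\sum_j\big(\gamma'(x_j)-|\gamma(x_j)|\big)+(\gamma(x)\cdot x)(\|x\|_1-D)-\sum_jU_{jj}.$$

The summands in the first sum are centred, because $\mathbb E\gamma'(x_1)=\mathbb E|\gamma(x_1)|=(1-e^{-\eta})/\eta$. By Rosenthal's inequality, that sum has $L^m$ norm $O(\sqrt{D/\eta})$ for each fixed $m$. Since $D\sqrt{D/\eta}=D^2\eta$, we obtain

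$$\|U\|_{L^m}=O(1),\qquad \mathbb E[U^4\mid x_1]^{1/4}\le C(1+x_1^2).\tag{8}$$

The second bound follows by separating the terms that involve $x_1$. We also have $\|R-R_0\|_{L^m}\le\|R^2-2D\|_{L^m}/R_0=O(1)$.

Call $x$ *typical* if

$$|R-R_0|\le\ell,\qquad \big|\|x\|_1-D\big|\le\ell\sqrt D,\qquad \|x\|_\infty\le\ell,\qquad |U|\le\ell,$$

and $\#\{j:|x_j|\le t\}\le2Dt$ for all $t\ge D^{-1/2}$. The moment bounds, together with Chernoff's bound on a geometric grid of $t$, show that $x\sim p$ is atypical with probability $O(D^{-m})$ for every $m$. A pair is typical if both of its points are.

Let $\Omega=S-S^T$ and

$$\Gamma=\frac{|\Delta\Omega|^2}{D^2\eta},\qquad q(x,y)=\frac{\langle\gamma(x)x^T,\Delta\Omega\rangle}{D^2\eta}.$$

At a typical point, $|\Omega|^2=2(DR^2-\|x\|_1^2)=2D^2+O(\ell D^{3/2})$ and $|\gamma(x)-\sigma|^2\le2D\eta$. Moreover, $\langle S(x),\Delta\Omega\rangle=\frac14|\Delta\Omega|^2+\frac14\Delta(|\Omega|^2)$. On typical pairs we thus have $q=\Gamma/4+O(\sqrt\Gamma)+o(1)$. Hence, for an absolute constant $C_0$,

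$$\Gamma/8-C_0\le q\le\Gamma+C_0.\tag{9}$$

### B.3 Two lemmas on orbits

Conditioning $\nu$ on $(u,v)$ gives a probability law $\rho$ for $B$, which we call an *orbit*. On an orbit, $R$, $R'$ and $\theta$ are constant. By (4), the density of $\rho$ with respect to Haar measure satisfies

$$d\log\rho=-w\,d\|x\|_1-(1-w)\,d\|y\|_1.\tag{10}$$

Also by (4), the log-densities at two points of an orbit differ by at most the larger of the changes in $\|x\|_1$ and $\|y\|_1$. Call a pair or an orbit *moderate* if $R,R'\le2\sqrt D$. The density of a moderate orbit is at most $e^{2D}$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, with $n_0=\#\{j\in J:|x_j|,|y_j|\le C_1\theta\}$, every moderate orbit satisfies:*

1. *$\operatorname{dist}(y,\operatorname{span}(x,\sigma))\ge cR'\theta$ with probability at least $1-e^{-D}$;*
2. *$\mathbb E_\rho n_0\ge cD\theta$;*
3. *$\mathbb E_\rho[n;\ x\text{ typical}]\le CD\theta$.*

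*Proof.* Put $X=\sqrt D\,x/R$ and write $\sqrt D\,y/R'=X\cos\theta+Z\sin\theta$, where $Z\perp X$ and $|Z|=\sqrt D$.

*Part 1.* Under Haar measure, given $X$, the vector $Z/\sqrt D$ is uniform on the unit sphere of $X^\perp$. It lies within $\delta$ of a given line with probability at most $(C\delta)^{D-2}$. Apply this to the line spanned by the projection of $\sigma$, choose $\delta$ small, and use the density bound.

*Part 2.* We use the classical volume argument behind Kashin's theorem. Comparing the volumes of the $\ell_1$ and $\ell_2$ balls shows that a uniform unit vector has $\ell_1$ norm at most $2\delta\sqrt D$ with probability at most $(C\delta)^D$. Take a $\delta$-net of the unit circle in $\operatorname{span}(u,v)$, for a small absolute $\delta$. The union bound and the density bound show that, with $\rho$-probability at least $1/2$,

$$\|z\|_1\ge\delta\sqrt D\,|z|\quad\text{for all }z\in\operatorname{span}(X,Z).$$

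On this event, the numbers $M_{jk}=X_jZ_k-X_kZ_j$ satisfy

$$\sum_{j,k}|M_{jk}|=\sum_k\|Z_kX-X_kZ\|_1\ge\delta^2D^2,\qquad \sum_{j,k}M_{jk}^2=2D^2.$$

For an index pair $(j,k)$, put $r=|(X_j,X_k)|$ and $b=|(Z_j,Z_k)|$. Call it good if $r,b\le L$ and $|M_{jk}|\ge1/L$, where $L=8/\delta^2$. At most $4D^2/L^2$ index pairs violate $r,b\le L$. By Cauchy–Schwarz, the index pairs that are not good contribute at most $4D^2/L$ to $\sum|M_{jk}|$. Each good one contributes at most $L^2$. The expected number of good index pairs is therefore at least $cD^2$.

Fix $j\ne k$ and condition on $B$ up to a rotation of these two coordinates. This fixes $r$, $b$ and $M_{jk}$. In terms of the rotation angle $\omega$,

$$X_j=r\sin\omega,\qquad Z_j=b_1\sin\omega+b_2\cos\omega,$$

where $b_1^2+b_2^2=b^2$ and $|b_2|=|M_{jk}|/r$. By (10), the log-density of $\omega$ is $C(r+b)$-Lipschitz.

For a good index pair, this density is at least $c$, and $|b_2|\ge L^{-2}$. Consider the arc on which $|\omega|<\pi/2$, $b_2\omega<0$ and $|\tan\omega|<\sin\theta/(2L^3)$. It has length at least $c\theta$. On it, $x_j$ has the sign of $\omega$, $y_j$ has the sign of $b_2$, and both are at most $4L\theta$ in absolute value. Taking $C_1=4L$ and summing over index pairs gives $D\,\mathbb E_\rho n_0\ge c\theta D^2$.

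*Part 3.* We may assume that $\theta\le\pi/4$. For any $j\ne k$, the density of $\omega$ is at most $C(1+r+b)$. The event $j\in J$ requires $r|\sin\omega|\le b\tan\theta$. Hence

$$\mathbb E_\rho[r;\ j\in J]\le C\theta\,\mathbb E_\rho[(1+r+b)b].$$

Sum over $j\ne k$ and use $\sum_{k\ne j}|(X_j,X_k)|\ge\|X\|_1/2$. This gives $\mathbb E_\rho[n\|X\|_1]\le CD^2\theta$. For typical $x$, we have $\|X\|_1\ge D/2$. ∎

**Lemma 3.** *Let $\alpha:\mathbb R\to[0,1]$ be measurable and even, and put $\bar\alpha=D^{-1}\sum_i\alpha(x_i)$. Let $Y=n$ or $Y=\sum_{i\in J}(\alpha(x_i)-\bar\alpha)$. On every moderate orbit,*

$$\big|\mathbb E_\rho[(U(x)+(1-w)q(x,y))Y]\big|\le o(1)\,\mathbb E_\rho n+CD\,\mathbb E_\rho[n;\ \text{pair atypical}].$$

*Proof.* Let $\partial$ be the derivative along the rotation of coordinates $j,k$, with $\partial x_j=x_k$ and $\partial x_k=-x_j$. Then $\partial\|x\|_1=\Omega_{jk}(x)$. With $F=\gamma(x_j)x_k$, equation (10) gives

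$$\frac{\partial(\rho F)}{\rho}=U_{jk}+(1-w)\gamma(x_j)x_k\,\Delta\Omega_{jk}.\tag{11}$$

Obtain $Y_{jk}$ from $Y$ by deleting the indices $j,k$ from $J$ and from the sum defining $\bar\alpha$. It is invariant under this rotation. Hence (11), multiplied by $Y_{jk}$, has mean zero.

We have $|Y-Y_{jk}|\le\mathbf 1_{j\in J}+\mathbf 1_{k\in J}+2n/D$, which sums to at most $4Dn$. Expression (11) is at most $Ct^2/\eta$ in absolute value, where $t=1+\|x\|_\infty+\|y\|_\infty$. Summing over $j\ne k$ and dividing by $D^2\eta$ bounds the required expectation by $CD^{-1/3}\mathbb E_\rho[nt^2]$. Finally, $t\le3\ell$ on typical pairs and $t^2\le CD$ on all moderate pairs. ∎

### B.4 Reduction to nearby pairs

Let $\mathcal S$ be the set of pairs with $|R-R_0|\le\ell$ and $|R'-R_0|\le\ell$. Let $\mathcal S_0$ be its subset on which $\theta\le D^{-1/10}$. Both are unions of orbits. We show that sign changes in $\mathcal S_0$ account for a constant fraction of $h$.

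**Step 1: atypical endpoints.** We have

$$\langle\Delta S,\sigma\sigma^T-DI\rangle=D\|y\|_1-(D-2n)\,\sigma\cdot y\ge2\|y\|_1\mathbf 1_{n\ge1}\ge nR'/D.$$

Apply Lemma 1 to $g=\mathbf 1_{x\text{ atypical}}(1+R)(\sigma\sigma^T-DI)$, for which $[g]=O(D^{-m})$ for every $m$. It follows that

$$\int_{x\text{ atypical}}n(1+R)R'\,d\nu\quad\text{is negligible.}\tag{12}$$

The same holds with $x$ and $y$ exchanged.

**Step 2: changes of length.** For $g=f(R)S/R$,

$$\langle\Delta S,\Delta g\rangle=D\,\Delta R\,\Delta f+\chi\big(f(R)R'+f(R')R\big).\tag{13}$$

First take $f(R)=(R-\frac32\sqrt D)_+$. Then (13) is nonnegative, and it is at least $|\Delta S|^2/8$ on pairs that are not moderate. By Lemma 1, such pairs contribute negligibly to $h$.

Next take $g=(R-R_0)(S/R-I/R_0)$. Its entries have $L^2$ norm $O(D^{-1/2})$. Its trace is $(R-R_0)(\|x\|_1/R-D/R_0)$, and both factors are bounded in $L^4$. Hence $[g]\le CD^{-1/2}$. The identity term changes (13) by at most $|x-y|^2\le|\Delta S|^2/D$. Lemma 1 gives

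$$D\int(\Delta R)^2d\nu\le\big(C\sqrt{\lambda/D}+o(1)\big)h+2\int\chi\,(R_0-R)_+R'\,d\nu.$$

We split the last integral into three parts.

- If $R\ge R_0-\ell$, the integrand is $o(1)|\Delta S|^2$ by (6).
- If $R<R_0-\ell$ and $R'>2\sqrt D$, it is at most $C|\Delta S|^2$, and the pair is not moderate.
- The remaining pairs form moderate orbits on which $x$ is always atypical. Lemma 2(2) gives $\mathbb E_\rho\chi\le C\,\mathbb E_\rho n$, so (12) applies.

The last integral is thus $o(h)$. For small $c_1$, we obtain $D\int(\Delta R)^2d\nu\le h/2$. Using (6), the bound $\mathbb E_\rho\chi\le C\,\mathbb E_\rho n$ on moderate orbits, and (12) once more, we conclude that

$$h\le CD\int_{\mathcal S}n\,d\nu.\tag{14}$$

**Step 3: large angles.** Consider an orbit in $\mathcal S\setminus\mathcal S_0$. For typical $y$, the matrix $\Omega(y)$ acts on $\operatorname{span}(y,\sigma')$ as a quarter turn scaled by $(1+o(1))D$. Hence $y=\Omega(y)z$ for some $z$ with $|z|\le2R'/D$. Since $\Omega(x)z\in\operatorname{span}(x,\sigma)$,

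$$\operatorname{dist}(y,\operatorname{span}(x,\sigma))\le2R'|\Delta\Omega|/D.$$

By Lemma 2(1), outside an event of probability $e^{-D}$, typical pairs have $\Gamma\ge c\theta^2/\eta\ge cD^{2/15}$. For these pairs, (9) gives

$$U(x)+U(y)+(1-w)q(x,y)+w\,q(y,x)\ge\Gamma/8-C_0-2\ell\ge2.$$

On the rest of the orbit, the left side is at least $-D^C$. Apply Lemma 3 with $Y=n$ in both orientations and add the results. This yields

$$\mathbb E_\rho n\le D^C\big(\mathbb E_\rho[n;\ \text{pair atypical}]+e^{-D}\big).$$

The exponential term can be absorbed, since $\mathbb E_\rho n\ge1$ by Lemma 2(2). By (12), $\int_{\mathcal S\setminus\mathcal S_0}n\,d\nu$ is negligible.

Put $\Theta=D\int_{\mathcal S_0}\theta\,d\nu$. Combining this step with (12), (14) and Lemma 2 gives

$$h\le CD\Theta,\qquad c\Theta\le\int_{\mathcal S_0}n_0\,d\nu\le\int_{\mathcal S_0}n\,d\nu\le C\Theta.\tag{15}$$

In particular, $\Theta>0$ and negligible quantities are $o(\Theta)$.

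### B.5 The bound $D^{1/3}$

For $D^{-1/2}\le\tau\le\eta$, let

$$\alpha(t)=\frac{\tau}{\tau+|t|}+b_\tau\mathbf 1_{|t|>1},$$

where $b_\tau$ is chosen to make $\alpha(x_1)$ uncorrelated with $|x_1|$. Since $\operatorname{Cov}(\mathbf 1_{|x_1|>1},|x_1|)=1/e$, we have $0\le b_\tau\le C\tau\log D$. Thus $0\le\alpha\le1$. A dyadic summation gives $\bar\alpha\le C\tau\log D$ at typical points.

Put $a_j=\sigma_j(\alpha(x_j)-\bar\alpha)$ and $Y=\sum_{j\in J}(\alpha(x_j)-\bar\alpha)$, so that $|Y|\le n$. Because $a\cdot\sigma=0$ and $a\cdot\sigma'=-2Y$,

$$\langle\Delta S,ax^T\rangle=2Y\,x\cdot y.\tag{16}$$

Let $F=1$ or $F=C_0+1-U$, and take $g=\mathbf 1_{|R-R_0|\le\ell}\,F\,ax^T$. We claim that $[g]\le C\sqrt\tau$. For the entries, this follows from (8), Hölder's inequality and the estimates

$$\mathbb E[\alpha(x_1)^2(1+x_1^2)^3]\le C\tau,\qquad \|\bar\alpha\|_{L^8}\le C(\tau\log D+D^{-1/2})\le C\sqrt\tau.$$

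For the trace, write $\alpha_*=\mathbb E\alpha(x_1)$. Then

$$a\cdot x=\sum_j(\alpha(x_j)-\alpha_*)(|x_j|-1)-(\bar\alpha-\alpha_*)(\|x\|_1-D).$$

The summands are centred by the choice of $b_\tau$. Rosenthal's inequality gives $\|a\cdot x\|_{L^4}\le C\sqrt{D\tau}$, which proves the claim.

Apply Lemma 1 and (16). Pairs outside $\mathcal S_0$ contribute negligibly, by (12) and Step 3. With (15), we obtain

$$\int_{\mathcal S_0}FY\,x\cdot y\,d\nu\le\big(C\sqrt{\lambda\tau}+o(1)\big)D\Theta.\tag{17}$$

Now choose $\tau=\eta$ and $F=C_0+1-U$. On each orbit in $\mathcal S_0$, the factor $x\cdot y$ is constant and equals $(2+o(1))D$. By Lemma 3, (12) and (15), we may replace $F$ in (17) by

$$P=C_0+1+(1-w)q$$

at a cost of $o(D\Theta)$.

We bound $PY$ from below on a typical pair in $\mathcal S_0$. By (9),

$$1+(1-w)\Gamma/8\le P\le C+\Gamma.$$

Here $|x-y|^2\le4\ell^2+3D\theta^2\le CD^{4/5}$. Also $n\le2Dt+|x-y|^2/t^2$, and $t=D^{-1/15}$ gives $n\le CD^{14/15}$. By (6), $\eta\Gamma\le CD^{-1/15}$. Therefore $Pn\bar\alpha=o(1)n$.

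Write $z\wedge z'=zz'^T-z'z^T$. Then $\Delta\Omega=(\sigma-\sigma')\wedge x+\sigma'\wedge(x-y)$. The squared norm of the first term is

$$8nR^2-8\Big(\sum_{j\in J}|x_j|\Big)^2\ge8n(R^2-|x-y|^2)\ge8nD.$$

That of the second is at most $2D|x-y|^2$. It follows that $\Gamma\ge4n/(D\eta)-6\theta^2/\eta-o(1)$, and hence

$$P\ge\frac{1-w}2\Big(1+\frac{n_0}{D\eta}\Big)-\frac{\theta^2}{\eta}.$$

Furthermore,

$$\frac{n_0\eta}{\eta+C_1\theta}\le\sum_{j\in J}\alpha(x_j)\le D\bar\alpha\le CD\eta\log D.$$

Multiplying these estimates gives

$$PY\ge(1-w)\Phi-CD\theta^2\log D-o(1)n,\qquad \Phi=\frac{n_0(D\eta+n_0)}{2D(\eta+C_1\theta)}.$$

The two error terms integrate to $o(\Theta)$. Atypical pairs contribute negligibly to the integrals of $PY$ and $\Phi$, since both are at most $D^Cn$ in absolute value.

The function $\Phi\,x\cdot y$ is symmetric, so we may replace $1-w$ by $1/2$ when integrating it. Jensen's inequality and Lemma 2(2) give $\mathbb E_\rho\Phi\ge cD\theta$. The left side of (17) is thus at least $cD\Theta$. We conclude that

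$$\lambda\ge c/\eta=cD^{1/3}.\tag{18}$$

This proves the theorem for $\kappa=\infty$.

### B.6 Finitely many noise samples

**Lemma 4.** *For $\tau\ge D^{-1/2}$, we have $\nu(\mathcal S_0\cap\{\theta\ge\tau\})\le Ce^{-cD\tau^2}$.*

*Proof.* We may assume that $\tau\le D^{-1/10}$. Put $y^*=Ry/R'$. By symmetry and $\nu\le\mu$, it suffices to bound the $\mu$-probability of the part of this event on which $\|y^*\|_1\le\|x\|_1$.

Under $\mu$, we have $x\sim p$. By Chernoff's bound on a geometric grid, except with probability $Ce^{-cD\tau}$,

$$\#\{j:|x_j|\le t\}\ge0.9Dt\qquad\text{for all }t\in[\tau/100,1/100].$$

Condition on $(u,v)$ and on such an $x$. Then $y^*=x\cos\theta+Rz\sin\theta$, with $z$ uniform on the unit sphere of $x^\perp$. The variable $Rz_j$ is distributed as $\sqrt{R^2-x_j^2}\,\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$.

Put $T=R|\zeta|\sin\theta$. We use $\|y^*\|_1=\sigma\cdot y^*+2\sum_j(-\sigma_jy^*_j)_+$, and the fact that $\sqrt{R^2-x_j^2}\ge R\cos\theta$ whenever $|x_j|\le R\sin\theta$. This gives

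$$\mathbb E\|y^*\|_1\ge\cos\theta\,\Big(\|x\|_1+\mathbb E\sum_j(T-|x_j|)_+\Big).$$

The sum equals $\int_0^T\#\{j:|x_j|\le t\}\,dt$, which is at least $0.45D(\min\{T,0.01\}^2-10^{-4}\tau^2)$. Since $\mathbb ET^2=(2+o(1))\theta^2$ and $\mathbb ET^4=O(\theta^4)$, its mean is at least $0.89D\theta^2$. Also, $(1-\cos\theta)\|x\|_1\le\theta^2\sqrt DR/2\le0.71D\theta^2$. Therefore

$$\mathbb E\|y^*\|_1\ge\|x\|_1+0.1D\theta^2.$$

As a function of $z$, the norm $\|y^*\|_1$ is $2D\theta$-Lipschitz. Lévy's concentration inequality on the sphere bounds the required conditional probability by $Ce^{-cD\theta^2}$. ∎

Let $\kappa<\infty$. By (5), $\lambda D^2\ge\operatorname{tr}V\ge D^4/(\kappa\operatorname{tr}H)$. Thus $h\ge D/\kappa$, and (15) gives $\Theta\ge c/\kappa$.

Take $\tau=C_2\sqrt{\log(\kappa D)/D}$, with $C_2$ so large that the bound in Lemma 4 is at most $C(\kappa D)^{-2}$. If $\tau>\eta$, then (18) already gives $\lambda\ge c/\tau$.

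Otherwise, use (17) with this $\tau$ and $F=1$. Pairs with $\theta>\tau$ contribute $o(\Theta)$ to the integral of $n$. On the remaining typical pairs, $Y\ge n_0/(1+C_1)-o(1)n$. By (15), the left side of (17) is at least $cD\Theta$. Again $\lambda\ge c/\tau$. Together with (18), this proves $\lambda\ge c\,r(D,\kappa)$ for both definitions of $\lambda$.

It remains to obtain the term $D/\kappa$ when $\lambda=\sup_B\|V\|_{\rm op}$. By (5), $H\succeq I/(\kappa\lambda)$, so

$$\frac D{\kappa\lambda}\le\int\sum_j\langle e_{jj},He_{jj}\rangle\,dB\le\frac12\int|x-y|^2d\nu.$$

We show that the last integral is $O(1)$. Outside $\mathcal S$, this follows from Cauchy–Schwarz, because both marginals of $\nu$ are at most $p$. Inside $\mathcal S$, we have $|x-y|^2\le(\Delta R)^2+3D\theta^2$, and $\int(\Delta R)^2d\nu\le4\mathbb E(R-R_0)^2\le C$. The integral of $D\theta^2$ over $\mathcal S_0$ is bounded by Lemma 4. Over $\mathcal S\setminus\mathcal S_0$, it is negligible by Lemma 2(2) and Step 3. Hence $\lambda\ge cD/\kappa$. ∎

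## C. Proof of the bound for Gaussian noise

By Supplementary Material A, it suffices to consider one unit matrix $e$ in each of the four subspaces. Write $H_e$ and $A_e$ for the corresponding eigenvalues. The eigenvalue of $V$ is at most

$$\frac{A_e}{H_e^2}+\frac1{\kappa H_e}.\tag{19}$$

Like Lee et al. (2023) in their analysis of NCE, we use the product structure of a Hellinger affinity and the Berry–Esseen theorem.

### C.1 The weights

We have $y=x+\varepsilon\xi$ with $\xi$ standard normal. The sign convention of Section B is not used here. Put

$$s=\varepsilon\sqrt D\ge1,\qquad \delta_j=|y_j|-|x_j|,\qquad \Sigma=\sum_j\delta_j.$$

Then $w=e^{-\Sigma/2}k(\Sigma)$, where $k(t)=1/(2\cosh(t/2))$. Define

$$m(t)=\mathbb E[e^{-\delta_1/2}\mid x_1=t],\qquad m_1(t)=\frac{\mathbb E[\delta_1e^{-\delta_1/2}\mid x_1=t]}{m(t)},\qquad b(t)=\varepsilon+e^{-|t|/\varepsilon}.$$

Always $|\delta_1|\le\varepsilon|\xi_1|$, and $\delta_1=\operatorname{sign}(x_1)\varepsilon\xi_1$ unless $\varepsilon|\xi_1|>|x_1|$. Therefore

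$$\big|\mathbb E[\delta_1\mid x_1=t]\big|+|m(t)-1|+|m_1(t)|\le C\varepsilon b(t).\tag{20}$$

Both $\mathbb Eb(x_1)$ and $\mathbb Eb(x_1)^2$ are $O(\varepsilon)$. Hence $\bar m=\mathbb Em(x_1)=1+O(\varepsilon^2)$ and $\operatorname{Var}m(x_1)=O(\varepsilon^3)$. Since $D\varepsilon^3\le1$,

$$\big(\mathbb Em(x_1)^2\big)^D\le C\bar m^{2D},\qquad W:=\bar m^D/s\ge e^{-Cs^2}.\tag{21}$$

Let $w^\circ=(1+\exp\sum_{j\ge3}\delta_j)^{-1}$ and $W^\circ=\mathbb E[w^\circ\mid x]$. We claim that

$$\|W^\circ\|_{L^2}\le CW,\qquad \mathbb Ew^\circ\ge cW,\qquad \mathbb E[w\Sigma^2]\ge cW.\tag{22}$$

Given $x$, tilt the law of each $\xi_j$ by $e^{-\delta_j/2}/m(x_j)$, and denote the resulting expectation by $\tilde{\mathbb E}_x$. The $\delta_j$ remain independent. Uniformly in $x$, their variances lie between $c\varepsilon^2$ and $C\varepsilon^2$, and their third absolute moments are at most $C\varepsilon^3$. By Berry–Esseen, $\sum_{j\ge3}\delta_j$ falls in any unit interval with probability at most $C/s$. Since $k$ decays exponentially, $W^\circ\le Cs^{-1}\prod_{j\ge3}m(x_j)$. With (21), this gives the first claim.

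Now tilt the joint law of each $(x_j,y_j)$ by $e^{-\delta_j/2}/\bar m$. Its density becomes proportional to

$$\exp\Big(-\frac{|x_j|+|y_j|}2-\frac{(x_j-y_j)^2}{2\varepsilon^2}\Big).$$

Thus $\delta_j$ becomes symmetric, and in particular

$$\mathbb E[m(x_1)m_1(x_1)]=0.\tag{23}$$

By Berry–Esseen, a sum of $D$ or $D-2$ such variables lies in $[1,2]$ with probability at least $c/s-C/\sqrt D\ge c/(2s)$. This gives the other two claims.

The weight $w^\circ$ is independent of the first two coordinates of $(x,\xi)$, and

$$|\log(w/w^\circ)|\le\varepsilon(|\xi_1|+|\xi_2|).\tag{24}$$

### C.2 The four eigenvalues

**Off-diagonal directions.** Let $e=(e_{12}\pm e_{21})/\sqrt2$. Consider the event

$$0<x_1<\varepsilon,\qquad -2<\xi_1<-1,\qquad 1<x_2<2,\qquad |\xi_2|<1.$$

It has probability at least $c\varepsilon$. On it, $\Delta S_{12}\ge1$ and $\Delta S_{21}=O(\varepsilon)$. By (22) and (24), $H_e\ge cW\varepsilon$.

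In general, $|\Delta S_{12}|\le2|x_2|\mathbf 1_{\varepsilon|\xi_1|>|x_1|}+\varepsilon|\xi_2|$. Thus $|\psi_{12}|\le CW^\circ(1+|x_2|)b(x_1)$, and $A_e\le CW^2\varepsilon$.

**Traceless diagonal directions.** Let $e=(e_{11}-e_{22})/\sqrt2$. With probability at least $c$, we have $|\xi_1|,|\xi_2|\le2$ and $|\delta_1-\delta_2|\ge\varepsilon$. Hence $H_e\ge cW\varepsilon^2$. By (20) and (24),

$$|\psi_{11}|\le W^\circ\big(|\mathbb E[\delta_1\mid x_1]|+C\varepsilon^2\big)\le CW^\circ\varepsilon b(x_1).$$

Thus $A_e\le CW^2\varepsilon^3$.

**The identity direction.** Let $e=I/\sqrt D$. Then $H_e=\mathbb E[w\Sigma^2]/(2D)\ge cW/D$, and

$$\langle e,\psi\rangle=-D^{-1/2}\prod_jm(x_j)\ \tilde{\mathbb E}_x[\Sigma k(\Sigma)].$$

The odd Schwartz function $zk(z)$ can be written as $\int_0^\infty f(t)\sin(tz)\,dt$. Here $f$ is also odd and Schwartz, so $|f(t)|\le Ct$.

Put $M=\sum_jm_1(x_j)$. For $0\le t\le c/\varepsilon$, expanding the logarithm of each characteristic function gives

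$$\tilde{\mathbb E}_xe^{it\Sigma}=\exp\big(itM-t^2v_x/2+O(D\varepsilon^3t^3)\big),\qquad v_x\ge cs^2.$$

The imaginary part is at most $C(t|M|+D\varepsilon^3t^3)e^{-cs^2t^2}$ in absolute value. The range $t>c/\varepsilon$ contributes $O(\varepsilon^3)$ to the sine integral. Since $s^3\le D$, integration yields

$$\big|\tilde{\mathbb E}_x[\Sigma k(\Sigma)]\big|\le C(|M|+D\varepsilon^3)/s^3.$$

Tilt the law of each $x_j$ by $m(x_j)^2/\mathbb Em(x_j)^2$. The variables $m_1(x_j)$ remain independent and have second moments $O(\varepsilon^3)$ by (20). Their means are also $O(\varepsilon^3)$, because (23) gives $\mathbb E[m^2m_1]=\mathbb E[(m-1)mm_1]$. Under this tilt, $M$ therefore has second moment at most $CD\varepsilon^3$. By (21),

$$A_e\le C\bar m^{2D}\varepsilon^3/s^6=CW^2/(D^2\varepsilon).$$

In all four cases, $A_e/H_e^2\le C/\varepsilon$ and $H_e\ge cW/D$. Substituting into (19) and using (21) proves (3). ∎
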